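# Online Set Aggregation with Time-Varying Service Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online *Set Aggregation Problem*, the cost of servicing a set of requests is the same at all times, and the optimal competitive ratio for $n$ requests is $\Theta(\log n)$. We ask what happens when monotone service costs follow a timetable that is known in advance. Time is discrete and running time is unrestricted. If the timetable uses at most $m$ cost functions, however different, we show that the optimal ratio is $\Theta(\min\{\log n+m,\sqrt n\})$. We then let services consume $k$ resources whose prices vary. With one resource the ratio remains $\Theta(\log n)$ for arbitrary prices. For fixed $k\ge2$ and prices in $[1,\lambda]$, where $\lambda\ge n$, it is $\Theta(\min\{(\log\lambda/\log\log\lambda)^k,\sqrt n\})$. The algorithms are deterministic and allow any non-decreasing waiting costs known at release. The lower bounds hold for randomized algorithms and use only deadlines.

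**Keywords:** online algorithms, competitive analysis, set aggregation, time-varying costs

## 1 Introduction

**Problem Statement:** Time consists of slots $1,\dots,T$. None of our bounds depends on $T$. At most $n\ge 2$ requests arrive online. Request $\rho$ is released at the start of slot $r_\rho$, and reveals a non-decreasing waiting cost function $w_\rho:\{r_\rho,\dots,T\}\to[0,\infty]$. We normalize $w_\rho(r_\rho)=0$ and put $w_\rho(T+1)=\infty$. In the *deadline version*, $w_\rho$ takes only the values $0$ and $\infty$.

A *service* $(S,t)$ consists of a slot $t$ and a set $S$ of requests released by then. It costs
$$F_t(S)=C_t(S)+\sum_{\rho\in S}w_\rho(t).$$
The function $C_t$ is the *tariff* of slot $t$. It is finite and monotone under inclusion, with $C_t(\emptyset)=0$. A schedule partitions the requests into services, several of which may share a slot. We write $\mathrm{OPT}$ for the least total cost of a schedule.

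The timetable is public: the algorithm knows $C_t(S)$ for every slot $t$ and every set $S$ of released requests. We consider two kinds of timetable.

- *$m$ tariffs.* Each slot is assigned in advance one of $m$ arbitrary tariffs. For example, different carriers may operate on different days.
- *$k$ resources.* Each set $S$ has a fixed finite menu $M(S)\subset\mathbb R^k_{\ge0}$ of resource bundles that suffice to service it. Slot $t$ has a known vector $p(t)$ of positive prices, and $C_t(S)=\min_{x\in M(S)}p(t)\cdot x$. Network design with $k$ separately priced classes of links has this form. For $k=1$ it reads $C_t(S)=p(t)C(S)$.

Logarithms are to base 2, and $[K]=\{1,\dots,K\}$.

**Most Relevant Background:** Carrasco, Pruhs, Stein and Verschae [1] introduced set aggregation with a single tariff, and gave an $O(\log n)$-competitive algorithm and a logarithmic lower bound. Azar and Touitou [2] obtained logarithmic ratios through a general framework for network design with delay, again with time-invariant costs.

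If costs fluctuate by a factor of at most $\lambda$, one can freeze them at their maximum and obtain the ratio $O(\lambda\log n)$. We know of no better earlier bound for general service costs, apart from the trivial bound $n$. Already with two tariffs, $\lambda$ can be arbitrarily large.

The closest work on varying costs is by Naor and Tsachor [3]. They study joint replenishment with deadlines when the joint ordering cost varies and the item costs do not. This is a special case with two resources. They give a constant-competitive algorithm that uses limited information about future ordering costs, and they observe that without such information no bounded ratio is possible.

**Our Results:** Known but varying costs have been part of offline lot sizing since Wagner and Whitin [4]. They add no uncertainty to the online problem, which suggests two questions.

- Does the logarithmic ratio survive when the service costs follow a known timetable?
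- If it does not, which feature of the timetable determines the ratio?

The answers are in the following table (Theorem 5). Each entry holds for both deterministic and randomized algorithms.

| Timetable | Optimal competitive ratio |
|---|---|
| $m$ tariffs | $\Theta(\min\{\log n+m,\ \sqrt n\})$ |
| one resource, arbitrary prices | $\Theta(\log n)$ |
| fixed $k\ge2$ resources, prices in $[1,\lambda]$, $\lambda\ge n$ | $\Theta(\min\{(\log\lambda/\log\log\lambda)^k,\ \sqrt n\})$ |
| two resources with arbitrary prices, or no restriction | $\Theta(\sqrt n)$ |

Thus logarithmically many unrelated tariffs cost only a constant factor, and so does one price of unbounded range. Two such prices are as hard as the general problem. With polynomially bounded prices and $k\ge2$, the ratio is $\Theta((\log n/\log\log n)^k)$.

The lower bounds, in Section 2, use discounts that expire. A batch of requests is cheap in the current slot. All but one of its members will fit into a large future service, but the exception is revealed only after the discount has ended.

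The main algorithm, BookAhead, is in Section 3. Each slot opens a *gap*, which lasts until a comparable or better tariff returns. An undecided request must hold enough credit to wait through all the gaps opened since its release. The algorithm repeatedly divides a budget between booking future services and adding to these credits.

The use of levels, doubling budgets and prize-collecting investment in future delay is due to Azar and Touitou [2], and doubling against a look-ahead optimum already appears in [1]. What is new is the credit requirement and the charging argument for gaps. That argument makes the number of tariffs add to $\log n$ rather than multiply it. Like the algorithm of [1], ours solve NP-hard offline problems.

**Further Background:** Set aggregation generalizes TCP acknowledgment [5], online joint replenishment [6] and multi-level aggregation [7]. Recursive lower bounds for set cover with delay appear in [8, 9]. Section 2.2 borrows from them the device of attaching long-lived requests to an early service for a surcharge.

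Another line of work keeps service costs fixed and lets waiting costs be non-monotone. Constant ratios are known for joint replenishment with holding and backlog costs [10, 11]. Azar and Iluz [12] treat arbitrary Lipschitz penalties on trees. Square-root ratios also occur when future waiting costs are hidden [13, 14], whereas here they are known.

## 2 The Lower Bounds

Both constructions are set cover instances with deadlines. We give a universe of possible requests and a family of subsets, called *offers*, each with a cost in every slot. Then $C_t(S)$ is the least cost of covering $S$ by offers in slot $t$. The algorithm knows all of this in advance, and we may view it as buying offers.

By Yao's principle it suffices to analyze deterministic algorithms on a random instance. Costs can be scaled, so an additive constant in the definition of competitiveness would not help.

### 2.1 Many Tariffs, or Two Prices

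**Instance Construction.** Fix $K\ge2$. There are $K+1$ slots, and every deadline is $K+1$. For $i\in[K]$, the possible requests of *stage* $i$ are the pairs $(y,c)\in[K]^{i-1}\times[K]$. There are two kinds of offer.

- A *single* contains one request. If that request has stage $i$, the single costs $\alpha\ge1$ in slot $i$, and at least $K$ in every later slot.
- For each $b\in[K]^K$, a *kit* contains all requests $((b_1,\dots,b_{i-1}),c)$ with $i\in[K]$ and $c\ne b_i$. It costs at least $K$ in every slot, and exactly $K$ in slot $K+1$.

**Adversarial Strategy.** Draw $a\in[K]^K$ uniformly. In slot $i\le K$, release the $K$ requests $((a_1,\dots,a_{i-1}),c)$. Call the one with $c=a_i$ *bad*. In total there are $K^2$ requests, of which $K$ are bad.

**Competitiveness Analysis.** An offline schedule buys each bad request as a single in its release slot, and buys kit $a$ in the last slot. So $\mathrm{OPT}\le(\alpha+1)K$.

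A kit contains at most one bad request. Indeed, if kit $b$ contains a released request of stage $i'$, then $b_i=a_i$ for all $i<i'$, which excludes the bad requests of those stages. Also, $a_i$ is independent of everything revealed through slot $i$. Hence a released request that is bought as a single in its release slot is bad with probability $1/K$.

Let $N_1$ count the singles bought in their release slots, and let $N_2$ count the kits and the later singles. All bad requests are serviced, so $K\le \mathbb E[N_1]/K+\mathbb E[N_2]$. The algorithm pays at least $N_1+KN_2$, whose expectation is at least $K^2$. Its ratio is therefore at least
$$K/(\alpha+1).\tag{1}$$

With $m$ tariffs, take $\alpha=1$ and $K=\min\{m-1,\lfloor\sqrt n\rfloor\}$.

To realize the instance with $k\ge2$ resources, let $q=\lceil K^{1/k}\rceil$. If $(e_1,\dots,e_k)$ is the $i$-th vector of $\{0,\dots,q-1\}^k$ in lexicographic order, put $p(i)=(K^{e_1},\dots,K^{e_k})$. Put $p(K+1)=(1,K^q,\dots,K^q)$. A kit consumes $K$ units of the first resource. A single of stage $i$ consumes $1/p_j(i)$ units of each resource $j$, so it costs $\alpha=k$ in slot $i$. In each later slot some price is at least $K$ times its value in slot $i$, so the single costs at least $K$ there.

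Now let $L=\log\lambda/\log\log\lambda$ and $K=\lfloor\min\{(L/2k)^k,\sqrt n\}\rfloor$. Then $q\le L/k$ and $\log K\le k\log\log\lambda$. Thus $K^q\le\lambda$, and all prices lie in $[1,\lambda]$.

When either choice gives $K<2$, the corresponding claim below is trivial. Otherwise it follows from (1).

**Theorem 1.** *In the deadline version, every randomized algorithm has ratio $\Omega(\min\{m,\sqrt n\})$ with $m$ tariffs. For fixed $k\ge2$ and any $\lambda\ge4$, it has ratio $\Omega(\min\{(\log\lambda/\log\log\lambda)^k,\sqrt n\})$ with $k$ resources and prices in $[1,\lambda]$.*

### 2.2 Bounded Fluctuation

We next nest this construction. We show that if costs vary by a factor of $B$, almost all of that factor can multiply the logarithm.

**Instance Construction.** Fix integers $B,D\ge1$, and let $K=BD$. The $T=(2B)^D$ slots are the strings in $[2B]^D$ in lexicographic order, viewed as the leaves of a $2B$-ary tree.

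A *stage* is a node $y=xj$ that is one of the first $B$ children of its parent $x$. Stage $y$ *precedes* stage $y'$ if all leaves of $y$ come before all leaves of $y'$. A *labeling* $b$ gives each stage $y$ a value $b_y\in[K]$. Let $b_{<y}$ be its restriction to the stages preceding $y$.

A possible request is a tuple $(y,b_{<y},f,z,c)$, where $y=xj$ is a stage, $f\in[B]$, $z\in[2B]^{D-|y|}$ and $c\in[K]$. Its *early address* is the pair $(yz,f)$. Its *late address* is the leaf $x\,(B+f)\,z$. The offers are as follows.

- A *local offer* is any set of requests with a common early address $(u,f)$. If it has $N$ members, it costs $1+N/D$ in slot $u$, and $B+N/D$ in other slots.
- For a leaf $u$ and a labeling $b$, the *kit* $(u,b)$ contains the requests $(y,b_{<y},f,z,c)$ with late address $u$ and $c\ne b_y$. It always costs $B$.

Hence $C_{t'}\le B\,C_t$ for all $t,t'$.

**Adversarial Strategy.** Draw a labeling $a$ uniformly. At the first leaf of each stage $y=xj$, release all requests $(y,a_{<y},f,z,c)$. Their deadline is the last leaf of $x$. Those with $c=a_y$ are *bad*. Each depth contributes $BT/2$ bad requests, so there are $DBT/2$ bad requests and $B^2D^2T/2$ requests in all. Through the last leaf of $y$, the value $a_y$ is independent of everything revealed.

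**Competitiveness Analysis.** In each slot $u$, an offline schedule buys the kit $(u,a)$. For each $f$, it also buys the local offer of the bad requests with early address $(u,f)$. This meets all deadlines, so $\mathrm{OPT}\le BT+BT+BT/2$.

We claim that each online purchase costs at least $B$ times the expected number of bad requests it services, conditioned on the past.

Consider a kit $(u,b)$. Its stages are totally ordered by precedence, and each has just one bad request with late address $u$. If the kit contains a released request of stage $y'$, then $b_y=a_y$ for every $y$ preceding $y'$. So the kit contains at most one bad request.

Consider a local offer of size $N$ and address $(u,f)$, bought in slot $u'$. A request whose stage is still in progress is bad with probability $1/K$. Suppose that a stage $xj$ of the offer has ended, but its deadline has not passed. Then $u'\ne u$, and $x$ is the lowest common ancestor of $u$ and $u'$. There is at most one such stage, and it contributes at most one bad request. The expectation is thus at most $N/K$ if $u'=u$, and at most $1+N/K$ otherwise. As $B/K=1/D$, the claim follows.

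The algorithm therefore pays at least $DB^2T/2$ in expectation, and its ratio is at least $BD/5$. The instance has $B^3$ requests if $D=1$, and at most $(2B)^{3D}$ in general. Taking $D$ as large as possible proves the following.

**Theorem 2.** *Let $1\le B\le n^{1/3}$ be an integer. In the deadline version with $C_{t'}\le BC_t$ for all $t,t'$, every randomized algorithm has ratio $\Omega(B\log n/\log(2B))$.*

The case $B=1$ is the statement of Theorem 1 in [1]. We do not rely on the proof given there. After the monotone closure in its footnote 5, that instance appears to be easy: two unit-cost services per leaf clear every node during the first half of its lifetime.

## 3 The Upper Bounds

Subsection 3.1 defines the parameters of a timetable that govern the ratio. Subsections 3.2 and 3.3 state and analyze BookAhead. Subsection 3.4 gives a bound for arbitrary timetables and combines the results.

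### 3.1 Gaps and Reserves

**Definition 1.** Let $\preceq$ be a reflexive and transitive relation on the slots. Let $\mathrm{nx}(\ell)$ be the first slot $t>\ell$ with $t\preceq\ell$, or $T+1$ if there is none. The *gap* of $\ell$ consists of the slots $t$ with $\ell<t<\mathrm{nx}(\ell)$. For $B\ge1$, we call $\preceq$ a *$(B,\Gamma)$-order* if, for all $S$ and $t$,

1. $C_{t'}(S)\le B\,C_t(S)$ whenever $t'\preceq t$, and
2. $\displaystyle\sum_{\ell:\ \ell<t<\mathrm{nx}(\ell)}\min\{C_\ell(S),C_t(S)\}\le\Gamma\,C_t(S)$.

**Lemma 1.** *The following orders can be computed from the timetable:*

- *(a) a $(1,m)$-order, for $m$ tariffs;*
- *(b) a $(2,2)$-order, for one resource;*
- *(c) a $(B,(1+\log_B\lambda)^k)$-order, for $k$ resources with prices in $[1,\lambda]$ and any $B>1$.*

Fix a $(B,\Gamma)$-order.

**Definition 2.** For $r_\rho\le s\le T+1$, let
$$\nu_\rho(s)=\max\big(\{s\}\cup\{\mathrm{nx}(\ell):r_\rho\le\ell<s\}\big).$$
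The *reserve* of $\rho$ at $s$ is $v_\rho(s)=w_\rho(\nu_\rho(s))$.

The reserve is non-decreasing in $s$ and is at least $w_\rho(s)$. Also $v_\rho(r_\rho)=0$ and $v_\rho(T+1)=\infty$. It pays for the wait until a missed service can be repeated.

**Lemma 2.** *Let $(S,t)$ be a service with $S\neq\emptyset$, and let $t<s\le T$. Suppose that $v_\rho(s)<\infty$ for all $\rho\in S$. Then some slot $t'\ge s$ has $C_{t'}(S)\le B\,C_t(S)$ and $w_\rho(t')\le v_\rho(s)$ for all $\rho\in S$.*

Lemmas 1 and 2 are proved in Section A.

### 3.2 Algorithm Design

To *book* a set of requests is to fix, irrevocably, a schedule for it in the current and later slots. A released request is *open* until it is booked. Each open request has an integer *level* $j_\rho$ and a *credit* $h_\rho\ge0$, which is waiting cost that has already been accounted for.

In slot $s$, for a set $A$ of open requests, let $\mathrm{Plan}(A)$ be the minimum of
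$$\sum_{(S,t)}\Big(C_t(S)+\sum_{\rho\in S}\big(w_\rho(t)-h_\rho\big)^+\Big)$$
over all schedules for $A$ in slots $s,\dots,T$. Whenever $A$ is booked by the procedure Step below, a minimizing schedule is used.

Given a set $E$ of open requests and target credits $g_\rho\in[h_\rho,\infty]$, define
$$P(g)=\min_{A\subseteq E}\Big(\mathrm{Plan}(A)+\sum_{\rho\in E\setminus A}(g_\rho-h_\rho)\Big).\tag{2}$$
This is the cheapest way to either book each request or raise its credit to the target. For $s\le e\le T+1$, let $g^{(e)}$ be the vector with entries $\max\{h_\rho,v_\rho(e)\}$.

**Step$(s,j)$**

1. Let $E$ be the set of open requests of level at most $j$.
2. If $\mathrm{Plan}(E)\le2^j$, book $E$ and return.
3. Let $e\ge s$ be the first slot with $P(g^{(e+1)})>2^j$.
4. Choose $g$ with $g^{(e)}\le g\le g^{(e+1)}$ and $P(g)=2^j$.
5. Book a set $A$ that attains the minimum in (2).
6. For each $\rho\in E\setminus A$, set $h_\rho=g_\rho$ and $j_\rho=j$.

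We say that this step has *level* $j$ and *budget* $2^j$, and that the requests of $E$ *take part* in it. Let $c_\rho=\min_{t\ge r_\rho}F_t(\{\rho\})$. By monotonicity, $c_\rho\le\mathrm{OPT}$.

**BookAhead, in slot $s$**

1. Consider each new request $\rho$, and suppose it is the $i$-th request overall. If $c_\rho=0$, book it alone at no cost. Otherwise set $h_\rho=0$ and $j_\rho=\lfloor\log(c_\rho/i^2)\rfloor$.
2. While some open request $\rho$ has $h_\rho<v_\rho(s+1)$, run Step$(s,j_\rho+1)$. Call $\rho$ the *trigger* of that step.
3. Perform the services booked for slot $s$.

The algorithm does not need to know $n$.

### 3.3 Algorithm Analysis

The following basic properties are proved in Section A.

**Lemma 3.** *BookAhead is well defined and services every request. Throughout slot $s$, every open request has $v_\rho(s)\le h_\rho<\infty$. The total cost is at most the sum of the budgets of all steps.*

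A step is *primary* if its trigger took part in no earlier step. Otherwise its *parent* is the latest earlier step in which its trigger took part. A parent left a request open, so it executed lines 3–6. If a parent has level $j$, its child has level $j+1$. All open requests of level $j$ take part in that child, so a parent has only one child.

The $i$-th request triggers at most one primary step, of budget at most $2\,\mathrm{OPT}/i^2$. Writing $j_\sigma$ for the level of step $\sigma$, the cost of the algorithm therefore satisfies
$$\mathrm{ALG}\le4\,\mathrm{OPT}+2\sum_{\text{parents }\sigma}2^{j_\sigma}.\tag{3}$$

The *span* $I_\sigma$ of a parent $\sigma$ is the interval of slots from the earliest release in its set $E$ to its slot $e$, inclusive.

**Lemma 4.** *Parents of the same level have disjoint spans.*

*Proof.* Let $\sigma$ and $\sigma'$ be parents of level $j$, with $\sigma$ first. Let $e$ be the last slot of $I_\sigma$. Suppose the child of $\sigma$ is triggered by $\rho$ in slot $s'$. At that moment $v_\rho(e)\le h_\rho<v_\rho(s'+1)$, so $s'\ge e$.

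The child comes before $\sigma'$, since otherwise $\rho$ would have taken part in $\sigma'$. Just after the child, no open request has level at most $j$. Levels never decrease, and the releases of a slot precede its steps. So every request that takes part in $\sigma'$ is released after slot $s'$. ∎

**The Key Charging Argument.** Fix an optimal schedule $\mathcal Z$, and let $w^*_\rho$ be the waiting cost of $\rho$ in it. Consider a parent $\sigma$ with data $s,E,e,g$, and let $h$ denote the credits just before it. We charge its budget to three quantities.

- Let $X_\sigma$ be the sum of $C_t(S)$ over the services $(S,t)\in\mathcal Z$ with $t\in I_\sigma$.
- Let $\ell_\sigma$ maximize $\mathrm{nx}(\ell)$ over $s\le\ell\le e$. The second quantity is $Y(\ell_\sigma)$, where
$$Y(\ell)=\sum_{(S,t)\in\mathcal Z:\ \ell<t<\mathrm{nx}(\ell)}\min\{C_\ell(S),C_t(S)\}.$$
- Let $\Delta_\sigma=\sum_{\rho\in E}\delta_\rho$, where $\delta_\rho=\min\{g_\rho,w^*_\rho\}-\min\{h_\rho,w^*_\rho\}\ge 0$.

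For each request, the terms $\delta_\rho$ of different steps measure disjoint parts of $[0,w^*_\rho]$. This and Definition 1 give
$$\sum_\sigma\Delta_\sigma\le\mathrm{OPT},\qquad\sum_\ell Y(\ell)\le\Gamma\cdot\mathrm{OPT}.\tag{4}$$

**Lemma 5.** *Every parent $\sigma$ satisfies $2^{j_\sigma}\le B\,X_\sigma+Y(\ell_\sigma)+\Delta_\sigma$.*

*Proof.* Write $\ell=\ell_\sigma$. Since $2^{j_\sigma}=P(g)$, it suffices to exhibit a cheap solution of (2). Take
$$A=\{\rho\in E:\ g_\rho>h_\rho\text{ and }g_\rho>w^*_\rho\}.$$
A request of $E\setminus A$ contributes $g_\rho-h_\rho=\delta_\rho$ to (2). A request of $A$ has $(w^*_\rho-h_\rho)^+=\delta_\rho$.

We first show that $\mathcal Z$ services each $\rho\in A$ before $\mathrm{nx}(\ell)$. By line 4 and Lemma 3,
$$v_\rho(e+1)\ge g_\rho>h_\rho\ge v_\rho(s).$$
Since $\nu_\rho(e+1)=\max\{\nu_\rho(s),\mathrm{nx}(\ell)\}$, this forces $\nu_\rho(e+1)=\mathrm{nx}(\ell)$. Hence $w^*_\rho<g_\rho\le w_\rho(\mathrm{nx}(\ell))$, and the assertion follows because $w_\rho$ is non-decreasing.

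Now take each $(S,t)\in\mathcal Z$ that meets $A$, and schedule $S\cap A$ as follows.

- If $t<s$, then $t\in I_\sigma$. Use the slot given by Lemma 2. The service cost is at most $B\,C_t(S)$. Each waiting cost is at most $v_\rho(s)\le h_\rho$, and so contributes nothing.
- If $s\le t\le\ell$, then again $t\in I_\sigma$. Use slot $t$. The service cost is at most $C_t(S)$, and each request contributes $\delta_\rho$.
- If $\ell<t<\mathrm{nx}(\ell)$, use whichever of $\ell$ and $t$ has the smaller service cost for $S$. Both slots lie in $[s,t]$. The service cost is at most $\min\{C_\ell(S),C_t(S)\}$, and each request contributes at most $\delta_\rho$.

Adding these contributions proves the lemma. ∎

**The Rest of the Analysis.** We now sum over the parents. Only the term $X_\sigma$ is paid once per level.

**Theorem 3.** *Given a $(B,\Gamma)$-order, BookAhead has competitive ratio at most*
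$$6B\lceil\log n\rceil+12B+12\Gamma+10.$$

*Proof.* Classify each parent by a largest of the three terms in Lemma 5. That term is at least a third of its budget.

By (4), the parents classified by $\Delta_\sigma$ have total budget at most $3\,\mathrm{OPT}$.

Next fix a slot $\ell$, and consider the parents classified by $Y$ that have $\ell_\sigma=\ell$. Their spans all contain $\ell$, so by Lemma 4 their levels are distinct. Their budgets are thus distinct powers of two, each at most $3Y(\ell)$, and they sum to at most $6Y(\ell)$. By (4), the total over all $\ell$ is at most $6\Gamma\cdot\mathrm{OPT}$.

Finally consider the parents classified by $BX_\sigma$, and put $U=3B\cdot\mathrm{OPT}$. By Lemma 4, those of level $j$ have total budget at most $U$. In particular there are none if $2^j>U$. There are at most $n$ of them, because each span contains a release. At most $\lceil\log n\rceil$ levels satisfy $U/n<2^j\le U$, and all lower levels together contribute at most $2U$. So this class has total budget at most $U(\lceil\log n\rceil+2)$.

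Substituting the three bounds into (3) completes the proof. ∎

### 3.4 Arbitrary Timetables

When $\Gamma$ is large, a threshold rule does better. The balance at $\mathrm{OPT}/\sqrt n$ per request is familiar from universal and streaming set cover [15, 16].

Let $O_i\le\mathrm{OPT}$ be the optimal cost of the first $i$ requests. It is known when request $i$ arrives, and is non-decreasing in $i$. If $O_i=0$, book request $i$ alone at no cost. Otherwise let $G_i$ be the power of two with $G_i/2<O_i\le G_i$. Give the request the *bid* $G_i/\sqrt i$, and let $d_i$ be the last slot with $F_t(\{i\})\le G_i$. This slot exists because $O_i\le G_i$. In each slot $t$, apply two rules in order.

1. While there is a nonempty set $S$ of pending requests whose bids sum to at least $F_t(S)$, service it.
2. Service alone each pending request $i$ with $d_i=t$.

**Theorem 4.** *This algorithm is $8\sqrt n$-competitive for every timetable.*

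Theorems 1–4 and Lemma 1 yield the results announced in the introduction. The proofs of Theorems 4 and 5 are in Section A.

**Theorem 5.** *For deterministic and for randomized algorithms, with general waiting costs and with deadlines, the optimal competitive ratio is as follows.*

- *(a) With $m$ tariffs it is $\Theta(\min\{\log n+m,\sqrt n\})$.*
- *(b) With one resource and arbitrary positive prices it is $\Theta(\log n)$.*
- *(c) Fix $k\ge2$ and $\varepsilon>0$. Let $\lambda\ge4$ and $L=\log\lambda/\log\log\lambda$. With $k$ resources and prices in $[1,\lambda]$, it is*
$$\Omega(\min\{\log n+L^k,\sqrt n\})\quad\text{and}\quad O(\min\{\log n+\log^k\lambda,\sqrt n\}).$$
*If $\log^k\lambda\ge\log^{1+\varepsilon}n$, it is $\Theta(\min\{L^k,\sqrt n\})$. In particular, this holds for all $\lambda\ge n$.*

## 4 Conclusion

The logarithmic ratio for set aggregation does not require time-invariant costs. It survives whenever the timetable has an $(O(1),O(\log n))$-order.

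Two gaps remain. When $\log^k\lambda$ is $\omega(\log n)$ but only $\log^{1+o(1)}n$, the bounds of Theorem 5(c) may differ by a factor of $O((\log\log n)^k)$. For arbitrary costs that fluctuate by a factor $B\le n^{1/3}$, Theorems 2 and 3 differ by a factor of $O(\log 2B)$.

Our lower bound for $k$ resources also uses the choice between different bundles for the same set. If every set has a single bundle, so that $C_t=\sum_jp_j(t)C^j$, the upper bounds still apply. We do not know whether the exponent $k$ is optimal in that case.

## A Detailed Proofs

**Proof of Lemma 1.** Suppose the slots are colored, and $t'\preceq t$ means that $t'$ and $t$ have the same color. If $t$ lies in the gap of $\ell$, then $\ell$ is the last slot of its color before $t$. So the second condition of Definition 1 holds with $\Gamma$ equal to the number of colors.

For (a), color each slot by its tariff. For (c), color slot $t$ by the vector $(\lfloor\log_Bp_j(t)\rfloor)_{j\in[k]}$. Slots of the same color have $p(t')\le B\,p(t)$ coordinatewise, and hence $C_{t'}\le B\,C_t$.

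For (b), let $q(t)=\lfloor\log p(t)\rfloor$, and let $t'\preceq t$ mean $q(t')\le q(t)$. The first condition holds with $B=2$. If $t$ lies in the gap of $\ell$, then $q$ exceeds $q(\ell)$ on all of $(\ell,t]$. So for fixed $t$, the differences $q(t)-q(\ell)$ over these slots $\ell$ are distinct positive integers. Since $p(\ell)\le2^{1-(q(t)-q(\ell))}p(t)$, the prices $p(\ell)$ sum to at most $2p(t)$. ∎

**Proof of Lemma 2.** Let $t'$ be the first term of the sequence $t,\mathrm{nx}(t),\mathrm{nx}(\mathrm{nx}(t)),\dots$ that is at least $s$. Then $t'=\mathrm{nx}(\ell)$ for some $t\le\ell<s$. Each $\rho\in S$ has $r_\rho\le t$, so $t'\le\nu_\rho(s)$ and $w_\rho(t')\le v_\rho(s)<\infty$. In particular $t'\le T$. Transitivity gives $t'\preceq t$, and so $C_{t'}(S)\le B\,C_t(S)$. ∎

**Proof of Lemma 3.** The inequality $v_\rho(s)\le h_\rho$ holds at release. The exit condition of the while loop carries it to the next slot, and credits never decrease.

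In a step, this inequality gives $g^{(s)}=h$, so $P(g^{(s)})=0$. It also gives $\mathrm{Plan}(E)\le C_s(E)<\infty$. Moreover $P(g^{(T+1)})=\mathrm{Plan}(E)$. Hence if line 3 is reached, the slot $e\le T$ exists, and $P(g^{(e)})\le2^j<P(g^{(e+1)})$.

The function $P$ is a minimum of finitely many continuous maps from $\prod_\rho[h_\rho,\infty]$ to $[0,\infty]$. The box between $g^{(e)}$ and $g^{(e+1)}$ is connected, so the vector $g$ of line 4 exists. Since $P(g)$ is finite, every request left open receives a finite credit.

Each step books its trigger or raises the trigger's level. A step books all of $E$ once its budget is at least the cost under $C_s$ of all open requests. So each request triggers finitely many steps, and the loop ends. In slot $T$ it ends only when no request is open, because $v_\rho(T+1)=\infty$.

The true cost of a set $A$ booked in a step is at most $\mathrm{Plan}(A)+\sum_{\rho\in A}h_\rho$. Credits start at zero. In each step, the value of Plan for the booked set plus the total increase in credits is at most the budget. Summing over the steps gives the cost bound. ∎

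**Proof of Theorem 4.** Rule 1 costs at most the sum of all bids, which is at most $2\,\mathrm{OPT}\sum_{i\le n}i^{-1/2}\le4\sqrt n\,\mathrm{OPT}$.

For rule 2, fix a value $G$ and consider the requests with $G_i=G$. They have a schedule of cost at most $G$: take the last such $i$, and restrict a schedule of cost $O_i$ to them. Let $(S,t)$ be one of its services, and let $S'\subseteq S$ consist of the requests that the algorithm services by rule 2.

Each $i\in S'$ has $F_t(\{i\})\le G$, so $t\le d_i$. Thus all of $S'$ is still pending when rule 1 stops in slot $t$. Every bid in $S'$ is at least $G/\sqrt n$, and therefore
$$|S'|\,G/\sqrt n\le F_t(S')\le F_t(S).$$
Summing over the schedule shows that rule 2 services at most $\sqrt n$ of these requests, each at cost at most $G$. The values $G$ are distinct powers of two below $2\,\mathrm{OPT}$. So rule 2 also costs at most $4\sqrt n\,\mathrm{OPT}$. ∎

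**Proof of Theorem 5.** Every class contains the time-invariant instances, so Theorem 2 with $B=1$ gives $\Omega(\log n)$ throughout. Theorem 1 supplies the other lower-bound terms, and Theorem 4 supplies the upper bound $O(\sqrt n)$.

Theorem 3 with Lemma 1 gives $O(\log n+m)$ in (a) and $O(\log n)$ in (b). In (c), the choice $B=2$ gives $O(\log n+\log^k\lambda)$.

Finally suppose that $\log^k\lambda\ge\log^{1+\varepsilon}n$. Put $\eta=k\varepsilon/(2+2\varepsilon)$, so that $\log n\le(\log\lambda)^{k-2\eta}$, and take $B=(\log\lambda)^\eta$. Then
$$B\log n\le(\log\lambda)^{k-\eta}=O(L^k),\qquad(1+\log_B\lambda)^k=(1+L/\eta)^k=O(L^k).$$
Theorem 3 now gives the ratio $O(L^k)$. If $\lambda\ge n$, the supposition holds with $\varepsilon=1$. ∎
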